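# Linearly coupling public and private gradients is provably optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed training adds a weighted public gradient to a weighted, noisy private gradient. We ask whether any other use of the two datasets can do better. We model each per-sample gradient as a known matrix function of the features times an arbitrary bounded residual. This covers Lipschitz losses, anisotropic gradient bounds and generalized linear models. For every known feature distribution, every dimension, all sample sizes and every $\mu\le1$, the best linear coupling with matrix weights estimates the gradient within a factor of 14 of the best $\mu$-GDP algorithm of any kind. The weights solve a semidefinite program, and the public features may be shifted. The same program determines the minimax excess loss of smooth convex optimization over a ball, up to one logarithm. As consequences, we obtain a closed form for the optimal weight under coordinate-wise bounds, and show that the largest possible gain from mixing with $n$ private samples is of order $n^{1/4}$.

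## 1 Introduction

A learner often holds a small public dataset and a large private one. Training on the first suffers from sampling error, and training on the second suffers from the noise required by differential privacy (DP). A common remedy is to give the public gradient a weight $\alpha$ and the privatized gradient a weight $1-\alpha$ [1, 2, 3]. Liu et al. [1] tune $\alpha$ by minimizing an error bound, and show how it should depend on the sample sizes, the dimension and the privacy budget.

Tuning an upper bound leaves open whether a linear combination is the right algorithm. The public data could instead be used to pretrain, to select a subspace, or to steer a nonlinear estimator. Existing lower bounds address this for isotropic classes. There, mixing gains at most constant or logarithmic factors over the better of two baselines: discarding the private data, or treating all data as private [4, 5, 6]. Those bounds do not identify the optimal algorithm or error when gradients differ in scale across directions and examples.

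We resolve this question for every feature distribution, provided that the weight may be a matrix.

**Table 1: Optimality guarantees for estimating a gradient.**

| | Gradient class | Public data | Optimal among |
|---|---|---|---|
| Liu et al. [1] | isotropic | yes | scalar weights, for an upper bound |
| Lowy et al. [4], Ullah et al. [5] | Euclidean ball | yes | all algorithms |
| Nikolov and Tang [7] | any bounded set | no | unbiased algorithms |
| This work | model (1), any feature law | yes, possibly shifted | all algorithms |

We make three contributions.

1. We prove that linear coupling is minimax optimal within a factor of 14, at every sample size (Theorem 3.1). The proof extracts coupling weights from an arbitrary private algorithm.
2. We show that the same weights give a one-pass optimizer that is optimal up to $O(\log n)$. This holds for smooth convex losses and for gradient-dominated non-convex losses (Theorems 4.3 and 4.4).
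3. We compute the optimal $\alpha$ for coordinate-wise bounds and determine how much mixing can help in the best case. A scalar $\alpha$ can miss the entire gain, whatever norm-based clipping accompanies it (Corollaries 4.5 and 4.6).

## 2 Preliminaries

There are $n\ge1$ private and $m\ge0$ public samples, all independent. Vector norms are Euclidean unless marked.

### 2.1 Differential Privacy

Two datasets are neighbors if one private sample is replaced. An algorithm is $\mu$-GDP if testing between its outputs on neighbors is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. We use three facts from [8].

- Adding $\mathcal N(0,\Sigma)$ to $f$ is $\mu$-GDP if and only if $\|\Sigma^{-1/2}(f(S)-f(S'))\|\le\mu$ for all neighbors $S,S'$.
- For each fixed pair of datasets, the values of $\mu^2$ add under adaptive composition.
- The output laws on neighbors are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Hence their $\chi^2$-divergence is at most $e^{\mu^2}-1$.

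Throughout, $0<\mu\le1$.

### 2.2 Differentially Private Optimization

Each sample has a feature $x$ in a finite set $\mathcal X$ of any size. Its gradient has the form

$$g=J_xs,\qquad J_x\in\mathbb R^{d\times k},\quad s\in\mathcal S. \tag{1}$$

The $k$ coordinates are partitioned into blocks, and $\mathcal S$ consists of the vectors whose blocks all have norm at most 1. Model (1) includes the following cases.

- **Lipschitz losses:** one feature value, one block, and $J=G\mathbf I$.
- **Ellipsoidal, per-layer or per-coordinate bounds:** one feature value, with suitable $J$ and blocks.
- **Generalized linear models** with a 1-Lipschitz link: $k=1$ and $J_x=x$.
- **A network at fixed parameters:** $J_x$ is the transposed Jacobian of the outputs, and $s$ is the bounded derivative of the loss in the outputs.

Private features have law $\nu$ and public features have law $\nu'$. The algorithm knows $J,\nu,\nu'$ and observes the pairs $(x,s)$. The conditional law $P$ of $s$ given $x$ is shared by both datasets, and is otherwise arbitrary and unknown. The population gradient and its minimax error are

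$$\theta(P)=\sum_x\nu_xJ_x\,\mathbb E_P[s\mid x],\qquad R^*(n,m)=\inf_{M\ \mu\text{-GDP}}\ \sup_P\big(\mathbb E\|M-\theta(P)\|^2\big)^{1/2}.$$

For a matrix $X$ whose columns are partitioned into blocks, define

$$|X|^2=\max_{Q\in\mathcal Q}\operatorname{tr}(XQX^\top),\qquad \mathcal Q=\{Q\succeq0:\text{ each diagonal block has trace at most }1\}.$$

Taking $Q=ss^\top$ shows that $\|Xs\|\le|X|$ for $s\in\mathcal S$.

## 3 Linearly combining public and private gradients

A *coupling* consists of public weights $A_x\in\mathbb R^{d\times k}$, private weights $B_x\in\mathbb R^{d\times k}$, and a matrix $\Sigma\succ0$ such that $|\Sigma^{-1/2}B_x|\le1$ for all $x$. With $Z\sim\mathcal N(0,\mathbf I)$, it outputs

$$\hat g=\frac1m\sum_{j\text{ public}}A_{x_j}s_j+\frac1n\sum_{i\text{ private}}B_{x_i}s_i+\frac{2}{n\mu}\Sigma^{1/2}Z. \tag{2}$$

Put $C_x=\nu_x(J_x-B_x)-\nu'_xA_x$. Let $C$ be the horizontal concatenation of the $C_x$, each keeping its own blocks. The *cost* of the coupling is

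$$V=\underbrace{\frac{4\operatorname{tr}\Sigma}{n^2\mu^2}}_{\text{noise}}+\underbrace{\frac1n\sum_x\nu_x|B_x|^2+\frac1m\sum_x\nu'_x|A_x|^2}_{\text{sampling}}+\underbrace{|C|^2}_{\text{bias}}. \tag{3}$$

If $m=0$, we set $A=0$ and omit the public terms. Define $\mathcal K=\mathcal K(n,m)=\inf\sqrt V$, with the infimum over all couplings.

For example, take $J=\mathbf I$, one block, $A=\alpha\mathbf I$ and $B=(1-\alpha)\mathbf I$. Isotropic noise gives

$$V=\frac{4(1-\alpha)^2d}{n^2\mu^2}+\frac{(1-\alpha)^2}{n}+\frac{\alpha^2}{m},$$

which has the three terms balanced in [1].

**Theorem 3.1 (Linear coupling is optimal).** *The estimator (2) is $\mu$-GDP and has mean squared error at most $V$. For every $J,\nu,\nu'$, every block structure and all $n,m$,*

$$\frac{\mathcal K}{14}\le R^*(n,m)\le\mathcal K.$$

*Moreover, every $(\epsilon,\delta)$-DP algorithm with $\epsilon=\mu$ and $\delta\le n^{-2}$ has worst-case root mean squared error at least a universal constant times $\mathcal K$.*

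The proof builds a Gaussian model from a dual solution of (3), and rounds the model into $\mathcal S$ in a way that preserves its linear correlations up to one scalar. The correlations between an arbitrary algorithm's error and the noise in each sample then define $A$ and $B$. Accuracy bounds their bias and sampling cost. Privacy shows that the algorithm's own error matrix, rescaled, can serve as $\Sigma$.

**Remark 3.2.** By duality, $|X|^2\le t$ holds exactly when $X^\top X\preceq\operatorname{diag}(\lambda_b\mathbf I_b)$ for some block multipliers with $\sum_b\lambda_b\le t$. Schur complements therefore turn the minimization of (3) into a semidefinite program of size polynomial in $|\mathcal X|,d,k$.

## 4 Convergence of coupled training

We now minimize $\mathcal L(w)=\mathbb E\,l(w;z)$, with $z$ drawn from the private distribution, over a compact convex set $\mathcal W$ of diameter $D$. Write $\mathcal L^*$ for the minimum. A sample $z$ contains its feature $x$, and the law of $z$ given $x$ is shared by the two datasets.

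**Assumption 4.1 (Smoothness).** We have $\nabla l(w;z)=J_xs(w,z)$ for a known map $s$ with values in $\mathcal S$. For all $w,w',z$,

$$s(w,z)-s(w',z)\in\beta\|w-w'\|\,\mathcal S.$$

**Assumption 4.2 (Gradient domination).** For some $\kappa\ge1$ and all $w\in\mathcal W$,

$$\mathcal L(w)-\mathcal L^*\le\kappa\max_{v\in\mathcal W}\langle\nabla\mathcal L(w),w-v\rangle.$$

Convex losses satisfy Assumption 4.2 with $\kappa=1$. It also admits non-convex losses, including quasar-convex ones.

### 4.1 Convergence Analysis

We apply the coupling to the gradient differences used by Zhang, Tran and Cutkosky [9]. Set

$$T=n+m,\qquad\Lambda=1+4\kappa\beta D,\qquad\ell=\lfloor\log_2n\rfloor+1.$$

Start from any $w_1\in\mathcal W$. For $t=1,\dots,T$, do the following.

1. If $t=t_i:=\lceil iT/n\rceil$, read private sample $z_i$. Put $u_i=w_t$ and
$$r_i=i\,s(u_i,z_i)-(i-1)\,s(u_{i-1},z_i),$$
where the second term is absent for $i=1$.
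2. For each newly completed dyadic interval of private indices, release the sum of its $B_{x_i}r_i$ plus independent noise $\mathcal N(0,4\Lambda^2\ell\,\Sigma/\mu^2)$. Assemble the current prefix sum from at most $\ell$ releases.
3. Process the public samples in the same way, using $m$ and $A$ in place of $n$ and $B$, and no noise.
4. Divide each prefix sum by its number of samples, treating an empty average as zero. Let $\hat g_t$ be the sum of the two averages.
5. Choose $v_t\in\arg\min_{v\in\mathcal W}\langle\hat g_t,v\rangle$, and set $w_{t+1}=w_t+\frac{2\kappa}{t+2\kappa}(v_t-w_t)$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for any coupling of cost $V$, this algorithm is $\mu$-GDP and*

$$\mathbb E\,\mathcal L(w_{T+1})-\mathcal L^*\le44\,\kappa^2\Lambda\,\ell\,D\sqrt V.$$

### 4.2 A matching lower bound on the convergence

**Theorem 4.4.** *Let $\mathcal W$ be a Euclidean ball of diameter $D$, and let $l(w;(x,s))=\langle J_xs,w\rangle$. For every $J,\nu,\nu',n,m$, every $\mu$-GDP algorithm with output $\hat w\in\mathcal W$ satisfies*

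$$\sup_P\big(\mathbb E\,\mathcal L(\hat w)-\mathcal L^*\big)\ge c_0D\,\mathcal K,$$

*where $c_0>0$ is a universal constant.*

This loss satisfies the assumptions with $\beta=0$ and $\kappa=1$. So when $\kappa$ and $\beta D$ are bounded, the minimax excess loss over a ball equals $D\mathcal K$ up to a factor $O(\log 2n)$. The lower bound places no restriction on running time, the number of passes, or the use of public data.

### 4.3 Optimal $\alpha$ and the gain over non-mixed training

**Corollary 4.5 (Closed form for the optimal $\alpha$).** *Suppose the gradient coordinates are bounded by $\sigma_j>0$. That is, there is one feature value, $J=\operatorname{diag}(\sigma)$, and all blocks are singletons. Then*

$$\mathcal K^2=\min_{b\in\mathbb R^d}\left\{\frac{4\|b\|_1^2}{n^2\mu^2}+\frac{\|b\|^2}{n}+\frac{\|\sigma-b\|^2}{m+1}\right\}. \tag{4}$$

*The minimizer is $b_j=(1-\alpha_j)\sigma_j$, where*

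$$1-\alpha_j=\frac{n}{n+m+1}\Big(1-\frac{\tau}{\sigma_j}\Big)_+$$

*and $\tau$ is the unique solution of $\tau=4(m+1)\|b\|_1/(n\mu)^2$. Coordinate $j$ has private weight $1-\alpha_j$ and public weight $\frac m{m+1}\alpha_j$.*

Coordinates below the threshold $\tau$ are thus estimated from public data alone. The privacy budget is spent on the large coordinates.

Next we compare with the two baselines. Let $R_{\rm pub}$ be the minimax error from the public samples alone, and let $R_{\rm priv}=R^*(n+m,0)$.

**Corollary 4.6 (Largest gain from mixing).** *Let $1\le m\le n$ and $n_*=\min\{n,n^2\mu^2\}$. Over all models (1) with $\nu=\nu'$ and $R^*(n,m)>0$,*

$$\sup\frac{\min\{R_{\rm pub},R_{\rm priv}\}}{R^*(n,m)}=\Theta\Big(1+\min\big\{\sqrt m,\sqrt{n_*/m}\big\}\Big).$$

*This order is attained by a model with $\|g\|\le\sqrt2$ and $R^*=O(n_*^{-1/2}+m^{-1})$. In that model, every $\mu$-GDP estimator of the form*

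$$\frac1m\sum_{j\ \rm public}a(\|g_j\|)g_j+\frac1n\sum_{i\ \rm private}b(\|g_i\|)g_i+\mathcal N(0,\Sigma_0), \tag{5}$$

*with scalar functions $a,b$ and fixed $\Sigma_0$, has worst-case error at least $1/(3\sqrt m)$.*

The gain is largest in order at $\mu=1$ and $m\approx\sqrt n$. There, matrix weights achieve the non-private rate $n^{-1/2}$. Both baselines have error $\Omega(n^{-1/4})$, and so does every scalar $\alpha$ with standard or automatic clipping.

## 5 Related works

**Public and private data.** Lowy et al. [4] and Ullah et al. [5] determine the worst-case rates for Lipschitz losses, and [4] improves the constants by scalar weighting. Setlur et al. [6] treat isotropic Gaussian problems with distribution shift. For one-dimensional means with two privacy levels, affine estimators are known to be order-optimal [10], and their gain over a single-threshold baseline is a constant [11]. Ganesh et al. [12] construct a specific problem in which pretraining beats both baselines. Theorem 3.1 instead identifies the error and an optimal algorithm for every model (1).

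**Optimality of Gaussian mechanisms.** Without public data, correlated Gaussian noise is known to be nearly optimal for sufficiently large datasets [13], and among unbiased algorithms [7]. With a projection step, it is optimal up to polylogarithmic factors [14]. Our result concerns a different, distribution-specific class. It permits bias, holds at every sample size and loses only a constant. We take from [7] the use of the $\chi^2$ inequality to compare an algorithm's sensitivity with its error covariance. Correlating the error with individual samples is the idea behind fingerprinting bounds; see [6] for a Bayesian account.

**Linear estimation.** Near-optimality of linear estimators is classical in Gaussian sequence models [15]. Juditsky and Nemirovski [16] obtain it for ellitopes, up to logarithms, using a Gaussian prior derived from a semidefinite dual. We follow that choice of prior. Lemma A.1 is a block version of Gaussian sign rounding [17].

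**Optimization.** Our gradient tracking follows [9] and uses tree aggregation [18]. Han et al. [19] combine similar tracking with Frank–Wolfe steps.

## 6 Discussion

In model (1), replacing a tuned linear coupling by any other private algorithm improves the minimax gradient error by at most a constant factor. Replacing a scalar weight by a matrix can improve it polynomially.

The results have three limits. The optimal weights use the feature laws, unless there is only one feature value, and we do not address learning those laws. For a deep network, $J_x$ changes with $w$, so Theorem 3.1 applies to a single gradient while Theorem 4.3 needs one $J_x$ valid throughout $\mathcal W$. Finally, we do not characterize nonsmooth optimization or stationarity for general non-convex losses.

## A Main proofs

### A.1 Proof of Theorem 3.1

**Upper bound.** Replacing a private sample changes the noiseless part of (2) by at most $2/n$ in the norm $\|\Sigma^{-1/2}\cdot\|$. This gives $\mu$-GDP. The variance is at most the sum of the noise and sampling terms of (3). The bias is $-\sum_xC_xh_x$ with $h_x=\mathbb E[s\mid x]\in\mathcal S$, so its norm is at most $|C|$.

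For the lower bound we need a rounding lemma. Set $c=1/\sqrt6$.

**Lemma A.1.** *Let $Y\in\mathbb R^k$ be a centered Gaussian vector whose covariance is positive definite and has block traces at most 2. There is a map $\phi:\mathbb R^k\to\mathcal S$ such that*

$$\mathbb E[\phi(Y)\xi^\top]=c\,\mathbb E[Y\xi^\top]$$

*for every centered $\xi$ that is jointly Gaussian with $Y$.*

*Proof.* We define $\phi$ block by block, so assume there is one block. In an eigenbasis, $Y_j=\sqrt{\lambda_j}Z_j$ with independent standard normal $Z_j$. Let $\gamma_j=\mathbb E[Z_j^2/\|Y\|]$. Jensen's inequality under the probability density $Z_j^2$ gives

$$\gamma_j\ge\big(\mathbb E[Z_j^2\|Y\|^2]\big)^{-1/2}\ge\Big(3\sum_i\lambda_i\Big)^{-1/2}\ge c.$$

Define $\phi(Y)_j=(c/\gamma_j)Y_j/\|Y\|$ and $\phi(0)=0$. Then $\|\phi\|\le1$. The off-diagonal entries of $\mathbb E[\phi(Y)Y^\top]$ vanish by symmetry, and its diagonal entries are $c\lambda_j$. Finally, $\xi$ is a linear function of $Y$ plus an independent centered vector, which gives the claim. ∎

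Let $M$ be a $\mu$-GDP algorithm with worst-case mean squared error $R^2<\infty$.

**Step 1: duality.** Let $A,B$ be arbitrary, and let $\Gamma\succ0$ have trace 1. Let $\omega$ consist of a probability vector $p$ on $\mathcal X$, matrices $Q^0_x,Q^1_x,Q^2_x\in\mathcal Q$, and a matrix $K$ in the set $\mathcal Q$ associated with the blocks of $C$. Define

$$\begin{aligned}\Phi(A,B,\Gamma;\omega)={}&\frac4{n^2\mu^2}\sum_xp_x\operatorname{tr}(\Gamma^{-1}B_xQ_x^0B_x^\top)+\frac1n\sum_x\nu_x\operatorname{tr}(B_xQ_x^1B_x^\top)\\&+\frac1m\sum_x\nu'_x\operatorname{tr}(A_xQ_x^2A_x^\top)+\operatorname{tr}(CKC^\top).\end{aligned}$$

For any $\lambda>\max_x|\Gamma^{-1/2}B_x|^2$, the triple $(A,B,\lambda\Gamma)$ is a coupling. Hence $\max_\omega\Phi\ge\mathcal K^2$.

The function $\Phi$ is continuous and jointly convex in $(A,B,\Gamma)$. It is linear in $(p_xQ_x^0,Q_x^1,Q_x^2,K)$, which ranges over a compact convex set. Sion's minimax theorem therefore gives a single $\omega$ such that

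$$\Phi(A,B,\Gamma;\omega)\ge\mathcal K^2\quad\text{for all }A,B,\Gamma. \tag{6}$$

**Step 2: the prior.** Write $K=FF^\top$, and let $F_x$ be the $k$ rows of $F$ belonging to $x$. Then $F_xF_x^\top\in\mathcal Q$. Set

$$Q_x=\tfrac14(Q_x^0+Q_x^1+Q_x^2)+\tfrac18(F_xF_x^\top+\mathbf I/k).$$

This matrix is positive definite and lies in $\mathcal Q$. Let $\phi_x$ be the map of Lemma A.1 for the covariance $F_xF_x^\top+Q_x$.

Draw the $n+m$ features $x_i$. Independently draw standard Gaussian vectors $\xi$ and $\zeta_1,\dots,\zeta_{n+m}$, and set

$$Y_i=F_{x_i}\xi+Q_{x_i}^{1/2}\zeta_i,\qquad s_i=\phi_{x_i}(Y_i).$$

Given $\xi$, the pairs $(x_i,s_i)$ follow our model with a shared conditional law $P_\xi$. Let $\theta=\theta(P_\xi)$ and $\Delta=M-\theta$. Then $\mathbb E\|\Delta\|^2\le R^2$, and Lemma A.1 gives

$$\mathbb E[\theta\xi^\top]=c\sum_x\nu_xJ_xF_x. \tag{7}$$

**Step 3: extracting the weights.** Put $H_{i,x}=\mathbb E[\Delta\zeta_i^\top\mid x_i=x]$, or zero if the conditioning event has probability zero. Define

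$$B_x=\frac1c\sum_{i\text{ private}}H_{i,x}Q_x^{-1/2},\qquad A_x=\frac1c\sum_{i\text{ public}}H_{i,x}Q_x^{-1/2}.$$

Consider $U=\xi-\sum_iF_{x_i}^\top Q_{x_i}^{-1/2}\zeta_i$. Given the features, $U$ and the $Y_i$ are centered and jointly Gaussian, and the cross-covariance of $Y_i$ and $U$ is $F_{x_i}-F_{x_i}=0$. So $U$ is conditionally independent of the algorithm's input, and $\mathbb E[MU^\top]=0$.

Since $\theta$ is independent of $(x_i,\zeta_i)$, we may replace $\Delta$ by $M$ in $H_{i,x}$. Therefore

$$\mathbb E[M\xi^\top]=\sum_i\mathbb E\big[M\zeta_i^\top Q_{x_i}^{-1/2}F_{x_i}\big]=c\sum_x(\nu_xB_x+\nu'_xA_x)F_x.$$

Subtracting (7) yields $\mathbb E[\Delta\xi^\top]=-c\,CF$.

**Step 4: accuracy.** The coordinates of $\xi$, together with those of the vectors $\mathbf 1\{x_i=x\}\zeta_i/\sqrt{\mathbb P(x_i=x)}$, are orthonormal in $L^2$. Bessel's inequality, applied to each coordinate of $\Delta$, gives

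$$c^2\|CF\|_F^2+\sum_{i,x}\mathbb P(x_i=x)\|H_{i,x}\|_F^2\le R^2.$$

Applying Cauchy–Schwarz to the sums that define $A$ and $B$, we obtain

$$\frac1n\sum_x\nu_x\|B_xQ_x^{1/2}\|_F^2+\frac1m\sum_x\nu'_x\|A_xQ_x^{1/2}\|_F^2+\|CF\|_F^2\le6R^2. \tag{8}$$

**Step 5: privacy.** Fix a private index $i$. Let $\Pi_u$ be the law of $\Delta$ given $(x_i,\zeta_i)=u$, and let $\Pi$ be its unconditional law.

With $\xi$ and the other samples fixed, changing $u$ replaces one private sample and leaves $\theta$ unchanged. Those fixed variables are independent of $u$. Joint convexity of the $\chi^2$-divergence thus gives

$$\chi^2(\Pi_u\,\|\,\Pi)\le e^{\mu^2}-1\le(e-1)\mu^2.$$

Let $f_i(u)=\mathbb E[\Delta\mid u]-\mathbb E\Delta$, and let $\Gamma_0=\mathbb E[\Delta\Delta^\top]+\eta\mathbf I$ for some $\eta>0$. By Cauchy–Schwarz, every vector $v$ satisfies $\langle v,f_i(u)\rangle^2\le(e-1)\mu^2\,v^\top\Gamma_0v$. Equivalently,

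$$\|\Gamma_0^{-1/2}f_i(u)\|^2\le(e-1)\mu^2.$$

Now $H_{i,x}=\mathbb E_\zeta[f_i(x,\zeta)\zeta^\top]$ whenever $\nu_x>0$. Bessel's inequality in $\zeta$ gives $\|\Gamma_0^{-1/2}H_{i,x}\|_F^2\le(e-1)\mu^2$. Apply the triangle inequality over private $i$, and set $\Gamma=\Gamma_0/\operatorname{tr}\Gamma_0$. For every $x$,

$$\operatorname{tr}(\Gamma^{-1}B_xQ_xB_x^\top)\le6(e-1)n^2\mu^2(R^2+\eta d). \tag{9}$$

Each of $Q_x^0,Q_x^1,Q_x^2$ is at most $4Q_x$ in the semidefinite order. Substituting (8) and (9) into (6) and letting $\eta\to0$ gives

$$\mathcal K^2\le\big(96(e-1)+24\big)R^2\le14^2R^2.$$

**Approximate DP.** Only Step 5 used privacy. Under $(\mu,\delta)$-DP, the laws $\Pi_u$ and $\Pi$ satisfy the DP inequalities in both directions. Let $\pi_u,\pi$ be their densities with respect to a common measure. Let $\tilde\pi_u$ be $\pi_u$ truncated to the interval $[e^{-\mu}\pi,e^\mu\pi]$. Then

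$$|\tilde\pi_u-\pi|\le2\mu\pi,\qquad\int|\pi_u-\tilde\pi_u|\le2\delta,\qquad|\pi_u-\tilde\pi_u|\le\pi_u+\pi.$$

Split $f_i=f_i'+f_i''$ by integrating against $\tilde\pi_u-\pi$ and $\pi_u-\tilde\pi_u$, respectively. Cauchy–Schwarz gives

$$\|\Gamma_0^{-1/2}f_i'(u)\|\le2\mu,\qquad\|f_i''(u)\|^2\le2\delta\big(\mathbb E[\|\Delta\|^2\mid u]+R^2\big).$$

Split $B=B'+B''$ correspondingly. Then $B'$ satisfies (9) with 4 in place of $e-1$. Since $\mathbb E\|f_i''\|^2\le4\delta R^2$, Bessel's inequality gives

$$\sum_x\nu_x\|B_x''Q_x^{1/2}\|_F^2\le24n^2\delta R^2\le24R^2.$$

Also $F_xF_x^\top\preceq8Q_x$, so Jensen's inequality gives $\|\sum_x\nu_xB_x''F_x\|_F^2\le192R^2$. Hence replacing $B$ by $B'$ keeps the left side of (8) at $O(R^2)$. Applying (6) to $(A,B',\Gamma)$ gives $\mathcal K=O(R)$. ∎

### A.2 Proof of Theorem 4.3

Consider either stream, and let $N\in\{n,m\}$ be its length. An empty public stream contributes nothing.

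**Privacy.** For $t'\le t$, the step sizes give

$$\|w_t-w_{t'}\|\le2\kappa D\,(t-t')/t'. \tag{10}$$

For $i\ge2$ we have $1\le t_i-t_{i-1}\le2T/N$ and $t_{i-1}\ge(i-1)T/N$. Thus $(i-1)\|u_i-u_{i-1}\|\le4\kappa D$. By Assumption 4.1, $r_i\in\Lambda\mathcal S$ for every $i$ and every dataset.

Given the public data and earlier releases, the iterates used in the next release are fixed. One private sample enters at most $\ell$ releases, and changes each by at most $2\Lambda$ in the norm $\|\Sigma^{-1/2}\cdot\|$. Each of these releases is $\mu/\sqrt\ell$-GDP, so composition gives $\mu$-GDP.

**Gradient error.** Let $h_x(w)=\mathbb E[s(w,z)\mid x]$. Then

$$\nabla\mathcal L(w)=\sum_x\nu_xB_xh_x(w)+\sum_x\nu'_xA_xh_x(w)+\sum_xC_xh_x(w). \tag{11}$$

The last term has norm at most $\sqrt V$. Let $G(w)$ be the term belonging to our stream. By (3), $G$ is bounded by $\sqrt{NV}$ and is $\beta\sqrt{NV}$-Lipschitz.

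Sample $z_i$ is independent of everything that precedes time $t_i$. Conditional on that history, its weighted increment has mean $iG(u_i)-(i-1)G(u_{i-1})$ and second moment at most $\Lambda^2NV$. The means telescope and the centered increments are orthogonal. So the noiseless average of the first $i$ increments is within $\Lambda\sqrt{NV/i}$ of $G(u_i)$ in expectation.

At time $t$, the stream has read $i=\lfloor tN/T\rfloor$ samples. There are two cases.

- If $i=0$, then $N<T/t$, and the error is at most $\sqrt{NV}\le\sqrt V\,T/t$.
- If $i\ge1$, then $N/i\le2T/t$ and $t-t_i<T/N$. By (10), $\|w_t-u_i\|\le2\kappa D/i$. The expected error in estimating $G(w_t)$ is therefore at most $2\Lambda\sqrt{NV/i}\le3\Lambda\sqrt V\,T/t$.

The noise in a nonempty private average has expected norm at most

$$\frac{2\Lambda\ell\sqrt{\operatorname{tr}\Sigma}}{\mu i}\le\Lambda\ell\sqrt V\,\frac ni\le2\Lambda\ell\sqrt V\,\frac Tt.$$

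Adding the bias, the two stream errors and the noise gives

$$e_t:=\mathbb E\|\hat g_t-\nabla\mathcal L(w_t)\|\le9\Lambda\ell\sqrt V\,T/t.$$

**Descent.** By (11), (3) and Cauchy–Schwarz, $\nabla\mathcal L$ is bounded by $G_0=\sqrt{(T+1)V}\le2T\sqrt V$ and is $\beta G_0$-Lipschitz. The choice of $v_t$ and Assumption 4.2 give

$$\langle\nabla\mathcal L(w_t),v_t-w_t\rangle\le-\frac{\mathcal L(w_t)-\mathcal L^*}{\kappa}+D\|\hat g_t-\nabla\mathcal L(w_t)\|.$$

Write $y_t=\mathbb E\mathcal L(w_t)-\mathcal L^*$ and $q=t+2\kappa$. Smoothness yields

$$y_{t+1}\le\Big(1-\frac2q\Big)y_t+\frac{2\kappa D}{q}e_t+\frac{2\kappa^2\beta G_0D^2}{q^2}.$$

Multiply by $q(q-1)$ and sum over $t$, so that the $y_t$ terms telescope. Using $y_1\le DG_0$ and $q-1\le2\kappa t$,

$$T^2y_{T+1}\le4\kappa^2DG_0+4\kappa^2D\sum_tte_t+2\kappa^2\beta G_0D^2T\le\kappa^2DT^2\sqrt V\,(8+36\Lambda\ell+4\beta D).$$

The last factor is at most $44\Lambda\ell$. ∎

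### A.3 Proof of Theorem 4.4

By translation and scaling, take $\mathcal W$ to be the unit ball. Suppose an optimizer satisfies $\mathbb E[\|\theta\|+\langle\theta,\hat w\rangle]\le\rho$ for every $P$. We turn it into a gradient estimator that uses a constant factor more data.

Call $n$ private and $m$ public samples a *batch*. Write $\mathcal K_j=\mathcal K(jn,jm)$ and $N=10^6$. Comparing the terms of (3) gives

$$\mathcal K_{6N}\ge\mathcal K_N/6,\qquad\mathcal K_N\ge\mathcal K/N. \tag{12}$$

Let $\Theta=\{\sum_x\nu_xJ_xh_x:h_x\in\mathcal S\}$. This compact convex set contains $\theta$. For $a\in\Theta$, take its minimum-norm representation $(h_x)$, and replace each residual $s$ in a fresh batch by $(s-h_x)/2\in\mathcal S$. The population gradient becomes $(\theta-a)/2$. On this batch the optimizer returns $\hat w(a)$ with

$$\mathbb E\langle\theta-a,\hat w(a)\rangle\le2\rho-\|\theta-a\|.$$

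Fix $v>\mathcal K_N$. Apply a coupling to $N$ batches and project onto $\Theta$, obtaining $a_1$ with $\mathbb E\|a_1-\theta\|^2\le v^2$. Use $N$ further batches to compute

$$a_{j+1}=\operatorname{proj}_\Theta\big(a_j-\gamma\hat w(a_j)\big),\qquad\gamma=v/\sqrt N.$$

Then

$$\mathbb E\|a_{j+1}-\theta\|^2\le\mathbb E\|a_j-\theta\|^2-2\gamma\big(\mathbb E\|a_j-\theta\|-2\rho\big)+\gamma^2.$$

Summing over $j$ shows that the average of $a_1,\dots,a_N$ has expected error at most $r=v/\sqrt N+2\rho$.

To control the squared error, we use a standard median selection. Run three independent copies and return a member of the closest pair. Order their errors as $e_{(1)}\le e_{(2)}\le e_{(3)}$. The closest pair is at distance at most $2e_{(2)}$ and contains one of the two best estimates, so the returned error is at most $3e_{(2)}$. Moreover, $e_{(2)}^2$ is at most the sum of the three pairwise products of errors, whose expectation is at most $3r^2$. The mean squared error is therefore at most $27r^2$.

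This estimator uses $6N$ batches. It is $\mu$-GDP because each private sample enters only one $\mu$-GDP call. Apply Theorem 3.1 and (12), and let $v\downarrow\mathcal K_N$:

$$\frac{\mathcal K_N}{84}\le\sqrt{27}\Big(\frac{\mathcal K_N}{1000}+2\rho\Big).$$

Thus $\rho\ge\mathcal K_N/2000\ge\mathcal K/(2000N)$. ∎

### A.4 Proof of Corollary 4.5

With singleton blocks, $\mathbf I\in\mathcal Q$. Hence $|X|^2\ge\|X\|_F^2\ge\sum_jX_{jj}^2$, with equality for diagonal $X$. Let $a,b$ be the diagonals of $A,B$. Writing $\|\cdot\|_*$ for the nuclear norm, every coupling satisfies

$$\|b\|_1\le\|B\|_*\le\|\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}B\|_F\le\sqrt{\operatorname{tr}\Sigma}. \tag{13}$$

Therefore

$$V\ge\frac{4\|b\|_1^2}{n^2\mu^2}+\frac{\|b\|^2}{n}+\frac{\|a\|^2}{m}+\|\sigma-a-b\|^2.$$

Diagonal weights with $\Sigma=\|b\|_1\operatorname{diag}(|b_j|)+\eta\mathbf I$ form a coupling, and attain this value as $\eta\to0$. Minimizing over $a$ gives $a=\frac m{m+1}(\sigma-b)$, which proves (4).

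The objective in (4) is strictly convex and its minimizer is nonnegative. Its optimality conditions are

$$b_j=\frac n{n+m+1}(\sigma_j-\tau)_+,\qquad\tau=\frac{4(m+1)\|b\|_1}{n^2\mu^2}.$$

Since $\|b\|_1$ is nonincreasing in $\tau$, the solution is unique. ∎

### A.5 Proof of Corollary 4.6

**Upper bound.** Take a coupling of cost $V$. Deleting its public term changes the bias by at most $\sum_x\nu_x|A_x|\le\sqrt{mV}$ and does not increase the variance. Thus $R_{\rm priv}=O(\sqrt{mV})$.

Next, $|B_x|^2\le\operatorname{tr}\Sigma\le n^2\mu^2V$, so $\sum_x\nu_x|B_x|^2\le n_*V$. Apply the weights $A_x+B_x$ to the public samples alone. Because $\nu=\nu'$, the bias is unchanged. The variance is at most $2V+2n_*V/m$. Hence $R_{\rm pub}=O\big((1+\sqrt{n_*/m})\sqrt V\big)$.

Letting $\sqrt V\downarrow\mathcal K\le14R^*(n,m)$ proves the upper bound.

**Lower bound.** The ratio is always at least 1, since both baselines are admissible algorithms. Use the model of Corollary 4.5 with $\sigma_1=1$ and $4n^2$ further coordinates, each with $\sigma_j=1/(2n\sqrt m)$. Then $\|g\|^2\le1+1/m\le2$. Taking $b=(1,0,\dots,0)$ in (4) gives

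$$R^*(n,m)^2\le\frac5{n_*}+\frac1{m^2}.$$

The first coordinate contains the problem of estimating a Bernoulli mean, so $R_{\rm pub}=\Omega(m^{-1/2})$. For the private baseline, put $y=\|b\|_1/(2n)$. Since $(n+m)\mu\le2n$, formula (4) gives

$$\mathcal K(n+m,0)^2\ge\min_y\Big\{4y^2+\frac1m-\frac{2y}{\sqrt m}\Big\}=\frac3{4m}.$$

By Theorem 3.1, $R_{\rm priv}=\Omega(m^{-1/2})$. Dividing by the bound on $R^*(n,m)$ gives the claimed ratio.

**Scalar weights.** Let (5) have worst-case error $R$ in this model. Restrict to $s\in\{\pm1\}^d$. All gradients then have the same norm, so $a$ and $b$ are constants.

A deterministic $s$ gives $R\ge|1-a-b|$, and a uniform $s$ gives $R\ge|a|/\sqrt m$. If $b\ne0$, privacy for the replacement of $s$ by $-s$ forces $\Sigma_0\succ0$ and $2|b|\,\|\Sigma_0^{-1/2}Js\|\le n\mu$. Average the square of this inequality over uniform $s$, and argue as in (13):

$$R^2\ge\operatorname{tr}\Sigma_0\ge\frac{4b^2\|\sigma\|_1^2}{n^2\mu^2}\ge\frac{b^2}m.$$

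Therefore $1\le|1-a-b|+|a|+|b|\le3\sqrt m\,R$. ∎
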